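# Reversible Meta-Distillation: Exact Equilibria and Sharp Contraction Without Realizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive distillation with anchor weight $\alpha$ contracts at rate $1-\alpha$ when every student reproduces its target exactly. That assumption excludes both limited capacity and limited data. We show that one form of the recursion can be solved exactly in the presence of both. It interpolates teacher and student in logit space, draws $n$ samples, and trains by cross-entropy at inverse temperature $1-\alpha$. Four axioms single it out.

For every student class, the equilibrium is a Gibbs law for the Rényi divergence to the teacher, at inverse temperature $\alpha n$. On a finite class $\Theta$, the expected error never exceeds its initial value by more than $\log|\Theta|/(\alpha n)$. On every convex class of distributions, the spectral gap is at least $\alpha$, whatever the dimension, sample size, vocabulary or misspecification. This constant is optimal. We also prove geometric convergence from arbitrary initializations and locate a critical decoding temperature. Finally, under a capacity constraint, the recursion can beat every single-stage distillation target by a factor of order $1/\alpha$.

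**Index Terms:** Knowledge Distillation, Recursive Learning, Gibbs Sampling, Rényi Divergence, Spectral Gap

### Why a Finite-Sample Theory Is Needed

A student that can copy any target has no use for recursion, since it can copy the teacher at once. Recursion matters when the student is too small and sees too little data. Each generation then makes a random error, and the next generation is trained on it. A useful theory must say where this process settles, how fast it gets there, and whether it achieves anything that one stage cannot.

## I. Introduction

Flouro and Chadwick [1] study students trained in succession on meta-teachers that combine a base teacher $T$ with earlier students. Under exact realizability, they prove contraction with factor $1-\alpha$ for the arithmetic mixture. They suggest that a training error $\varepsilon$ should leave a residual error $\varepsilon/\alpha$, and that recursion may help students of limited capacity. They leave open temperature scaling, multi-teacher equilibria and a formal bias-variance decomposition.

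We answer these questions for a recursion in which each generation:

- draws $n$ samples from the meta-teacher $q\propto T^{\alpha}S^{1-\alpha}$, where $S$ is the current student;
- draws the next student from the posterior whose likelihood is raised to the power $1-\alpha$.

Matching the two exponents makes the process reversible, although the training step never evaluates the teacher.

### A. Contributions

1. **Axiomatic Characterization.** Logit interpolation is the only anchored, ratio-local operator that admits reversible, teacher-blind training (Theorem III.1).
2. **Sharp Contraction.** On convex classes, the factor $1-\alpha$ survives both sampling noise and misspecification (Theorem IV.2). The error decreases geometrically to its statistical order from any initialization (Theorem IV.4).
3. **Exact Equilibrium.** For arbitrary classes, we identify the equilibrium and prove an $\varepsilon/\alpha$ law with constant one (Theorems V.1, V.2 and VI.1).
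4. **Gain from Recursion.** We separate recursive distillation from all single-stage targets (Theorem VI.3).
5. **Critical Temperature.** Contraction is uniform over convex classes and sample sizes exactly when the decoding temperature exceeds $1-\alpha$ (Proposition IV.5).

These results concern randomized training and Rényi error. They make no claim about exact likelihood maximization on the arithmetic mixture. Table I compares them with earlier work.

### B. Organization

Section II fixes notation and Section III derives the recursion. Section IV proves the rates. Sections V and VI describe the equilibrium and its error. Section VII discusses earlier work, Section VIII gives practical consequences, and Section IX concludes.

## II. Setup and Notation

### A. Recursive Distillation Setting

**Definition II.1 (Environment).** Let:

- $\mathcal V$ be a finite set of outcomes, such as tokens or whole prompt-response pairs;
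- $T$ be a teacher distribution on $\mathcal V$;
- $\{S_\theta:\theta\in\Theta\}$ be a measurable family of student distributions, with a prior probability $\pi$ on $\Theta$;
- $\alpha\in(0,1)$ be the anchor weight, and $\beta=1-\alpha$.

Generation $g$ has a random parameter $\theta_g$ with law $\nu_g$.

**Definition II.2 (Rényi Error).** Put

$$Z(\theta)=\sum_i T(i)^\alpha S_\theta(i)^\beta,\qquad R(\theta)=-\frac1\alpha\log Z(\theta),\qquad R^*=\inf_\Theta R .$$

Thus $R(\theta)\ge0$ is the Rényi divergence of order $1-\alpha$ of $S_\theta$ from $T$. It increases to $\mathrm{KL}(S_\theta\|T)$ as $\alpha\downarrow0$. For $\alpha\le1/2$ it dominates $\sum_i(\sqrt{S_\theta(i)}-\sqrt{T(i)})^2$.

### B. Standing Assumptions

Students are strictly positive. The teacher need not be positive or belong to the class. Two further conditions are used only where stated.

- **(C) Convexity.** $\Theta\subset\mathbb R^d$ is open and convex, $\theta\mapsto S_\theta$ is affine, and $\pi$ has a positive log-concave density.
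- **(U) Uniform prior.** Condition (C) holds, $\Theta$ is bounded, and $\pi$ is uniform.

Mixtures of fixed networks satisfy (C), as do distributions under convex shape or moment constraints.

## III. Axiomatic Framework for Reversible Operators

### A. Operator Axioms

An operator turns $T$ and $S_\theta$ into a meta-teacher $q_\theta$. A sample $y=(y_1,\dots,y_n)$ is drawn from $Q_\theta=q_\theta^{\otimes n}$. A training rule then draws the next parameter from a law $\mu_y$.

**Axiom 1 (Ratio Locality).** $q_\theta(i)\propto T(i)\,\varphi(S_\theta(i)/T(i))$ for a continuous function $\varphi>0$.

**Axiom 2 (Anchoring).** $\varphi(r)$ is strictly increasing and $\varphi(r)/r$ is strictly decreasing.

**Axiom 3 (Teacher-Blind Training).** $\mu_y$ does not depend on $T$.

**Axiom 4 (Reversibility).** For each positive teacher there is a fully supported law for $\theta_g$ under which $(\theta_g,y)$ and $(\theta_{g+1},y)$ have the same distribution.

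Axioms 1 and 2 admit the arithmetic mixture $\varphi(r)=\alpha+\beta r$ and its temperature-scaled versions $(\alpha+\beta r^{1/\tau})^\tau$. Axiom 4 says that, at equilibrium, the sample fits the new student no better than the student that generated it.

### B. Existence and Uniqueness

**Theorem III.1 (Characterization).** *Fix $n\ge1$ and $|\mathcal V|\ge3$, and let an operator satisfy Axioms 1–2. Every finite class admits a training rule satisfying Axioms 3–4 if and only if $\varphi(r)\propto r^\beta$ for some $\beta\in(0,1)$. In that case, for some prior $\pi$,*

$$q_\theta=\frac{T^\alpha S_\theta^\beta}{Z(\theta)},\qquad \mu_y(d\theta)\propto\prod_{j=1}^nS_\theta(y_j)^\beta\,\pi(d\theta).\tag{1}$$

*Moreover, for every teacher, class and prior, the recursion (1) is reversible with respect to*

$$\nu^*(d\theta)\propto e^{-\alpha nR(\theta)}\,\pi(d\theta).\tag{2}$$

*Proof.* Consider the joint law of $(\theta,y)$ proportional to

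$$\pi(d\theta)\prod_jT(y_j)^\alpha S_\theta(y_j)^\beta .\tag{3}$$

Given $\theta$, the sample has law $Q_\theta$. Given $y$, the teacher factors cancel and $\theta$ has law $\mu_y$. Summing over $y$ gives the marginal $Z^n\pi$, which is (2). This proves sufficiency and the last claim.

Conversely, Axiom 4 gives $\nu_T(\theta)Q_\theta(y)=\bar Q_T(y)\mu_y(\theta)$, where $\nu_T$ and $\bar Q_T$ are the marginals. By Axiom 3, the cross ratio

$$\frac{Q_\theta(y)Q_{\theta'}(y')}{Q_{\theta'}(y)Q_\theta(y')}=\frac{\mu_y(\theta)\mu_{y'}(\theta')}{\mu_y(\theta')\mu_{y'}(\theta)}$$

does not depend on $T$. Let $y$ and $y'$ differ in one position, where they equal $i$ and $k$. Choose two students that agree at $k$ and give $i$ the probabilities $cs$ and $s$. This is possible for any $c>0$ and all small $s$.

Then $\varphi(cs/t)/\varphi(s/t)$ is constant in $t=T(i)\in(0,1)$. Since $s$ is arbitrarily small, $\varphi(cr)/\varphi(r)$ is constant on $r>0$. By continuity $\varphi$ is a multiple of a power, and Axiom 2 puts the exponent in $(0,1)$. Finally, $\mu_y(\theta)\propto\nu_T(\theta)Q_\theta(y)$ has the form (1). ∎

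From now on, the recursion means (1). We write $\bar Q$ for the sample marginal of (3), which is positive on $(\operatorname{supp}T)^n$.

**Remark III.2 (Relation to the Arithmetic Mixture).** To sample $q_\theta$, draw from $\alpha T+\beta S_\theta$ and keep the outcome with probability $T^\alpha S_\theta^\beta/(\alpha T+\beta S_\theta)\le1$. The acceptance rate is $e^{-\alpha R(\theta)}$. No normalization over sequences is needed.

## IV. Contraction Analysis

### A. Distance Metric

Let $Ah(\theta)=\mathbb E_{Q_\theta}h$. This maps $L^2(\bar Q)$ to $L^2(\nu^*)$, and its adjoint is $A^*f(y)=\mathbb E_{\mu_y}f$. One generation acts on densities relative to $\nu^*$ by $AA^*$. As for any two-block Gibbs sampler [2], its norm on mean-zero functions is

$$\lambda=\sup_h\frac{\operatorname{Var}_{\nu^*}(Ah)}{\operatorname{Var}_{\bar Q}(h)}=\sup_f\frac{\operatorname{Var}_{\bar Q}(A^*f)}{\operatorname{Var}_{\nu^*}(f)}.\tag{4}$$

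We call $\lambda$ the contraction factor and $1-\lambda$ the spectral gap.

### B. Functional Inequalities

We use four standard facts.

- **(F1) Entropy inequality.** $\mathbb E_pf\le\mathrm{KL}(p\|q)+\log\mathbb E_qe^f$.
- **(F2) Prékopa–Leindler [3].** If $0<s<1$ and nonnegative functions satisfy $w((1-s)a+sb)\ge u(a)^{1-s}v(b)^s$ for all $a,b$, then $\int w\ge(\int u)^{1-s}(\int v)^s$.
- **(F3) Brascamp–Lieb [3].** Let $\nu\propto e^{-W}\pi$, with $\pi$ log-concave and $W$ smooth and convex. If a smooth $f\in L^2(\nu)$ satisfies $(v\cdot\nabla f)^2\le a(\theta)\,v^\top\nabla^2W\,v$ for all $v$, then $\operatorname{Var}_\nu f\le\mathbb E_\nu a$.
- **(F4) Borell [4].** If $\xi>0$ has a log-concave density, then $t\mapsto\mathbb E\xi^t/\Gamma(1+t)$ is log-concave on $t\ge0$.

Write $\operatorname{Ent}_\nu f=\mathbb E_\nu[f\log f]-\mathbb E_\nu f\log\mathbb E_\nu f$ and $D_W(b,z)=W(b)-W(z)-\nabla W(z)\cdot(b-z)$. The next lemma follows the argument of Bobkov and Ledoux [5].

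**Lemma IV.1.** *Let $\nu\propto e^{-W}\pi$ on a convex body $K$, with $\pi$ log-concave. Let $W$ and $F$ be smooth near $K$, with $W$ convex. Then $\operatorname{Ent}_\nu e^F\le\mathbb E_\nu[e^FH]$, where*

$$H(z)=\sup_{b\in K}\{\nabla F(z)\cdot(z-b)-D_W(b,z)\}.$$

*Proof.* Let $z=(1-s)a+sb$ with $a,b\in K$, so that $a-z=s(z-b)/(1-s)$. Convexity of $W$ and log-concavity of $\pi$ give

$$\nu(a)^{1-s}\nu(b)^s\le\nu(z)e^{-sD_W(b,z)}.$$

Also $F(a)\le F(z)+s\nabla F(z)\cdot(z-b)+O(s^2)$, uniformly. Applying (F2) to $u=e^{F/(1-s)}\nu$ and $v=\nu$ yields

$$\big(\mathbb E_\nu e^{F/(1-s)}\big)^{1-s}\le\mathbb E_\nu e^{F+sH+O(s^2)}.$$

The two sides agree at $s=0$. Comparing their derivatives there proves the claim. ∎

### C. Contraction Principle

**Theorem IV.2 (Contraction Without Realizability).** *Assume (C). For every teacher and every $n$:*

*(a) $\lambda\le1-\alpha$. Hence $\chi^2(\nu_{g+1}\|\nu^*)\le(1-\alpha)^2\,\chi^2(\nu_g\|\nu^*)$.*

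*(b) If $S_{\theta'}\le B\,S_\theta$ for all $\theta,\theta'$, then*

$$\mathrm{KL}(\nu_{g+1}\|\nu^*)\le(1-\alpha/B)\,\mathrm{KL}(\nu_g\|\nu^*).$$

*In this case $\mathrm{KL}(\nu_g\|\nu^*)\le2n(\log B)(1-\alpha/B)^g$ for every initialization and every $g\ge1$.*

*Proof.* Let $W=\alpha nR=-n\log Z$, and let $\sigma_\theta=\nabla\log Q_\theta$ be the score. The idea is that the curvature of $W$ dominates the information that the sample carries about the previous student.

(a) Fix a direction $v$ and put $u(i)=v\cdot\nabla\log S_\theta(i)$. Since $S_\theta$ is affine,

$$v^\top\nabla^2W\,v=n\big[\alpha\beta\,\mathbb E_{q_\theta}u^2+\beta^2(\mathbb E_{q_\theta}u)^2\big],\qquad \operatorname{Var}_{Q_\theta}(v\cdot\sigma_\theta)=n\beta^2\operatorname{Var}_{q_\theta}u .$$

So $W$ is convex, and the second quantity is at most $\beta/\alpha$ times the first. For $f=Ah$ we have $v\cdot\nabla f=\operatorname{Cov}_{Q_\theta}(h,v\cdot\sigma_\theta)$. By Cauchy–Schwarz,

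$$(v\cdot\nabla f)^2\le\frac\beta\alpha\operatorname{Var}_{Q_\theta}(h)\;v^\top\nabla^2W\,v .$$

Now (F3) and the law of total variance give

$$\operatorname{Var}_{\nu^*}f\le\frac\beta\alpha\big(\operatorname{Var}_{\bar Q}h-\operatorname{Var}_{\nu^*}f\big).$$

Rearranging gives $\operatorname{Var}_{\nu^*}f\le\beta\operatorname{Var}_{\bar Q}h$.

(b) Put $C=\beta B/\alpha$. We first show that

$$C\big(e^{\beta(1-r)/C}-1\big)+r^\beta-1\le0\qquad(0<r\le B).\tag{5}$$

With $x=\alpha(1-r)/B$, this says $a(r)\le b(r)$, where

$$a(r)=C(e^x-1-x),\qquad b(r)=1+\beta(r-1)-r^\beta .$$

Both functions and their first derivatives vanish at $r=1$. Their second derivatives are $a''=\alpha\beta e^x/B$ and $b''=\alpha\beta r^{-1-\alpha}$. For $r\le1$ we have $e^x\le e^{1-r}\le1/r$, so $a''\le b''$. For $1\le r\le B$,

$$a(r)\le\frac{Cx^2}2\le\frac{\alpha\beta(r-1)^2}{2r}\le b(r),$$

because the third expression has second derivative $\alpha\beta r^{-3}\le b''$. This proves (5).

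Fix $\theta,\theta'$ and let $r=S_{\theta'}/S_\theta$. With unmarked expectations taken under $q_\theta$,

$$(\theta-\theta')\cdot\sigma_\theta(y)=\beta\sum_j\big(\mathbb Er-r(y_j)\big),\qquad D_W(\theta',\theta)=n\big[\beta(\mathbb Er-1)-\log\mathbb Er^\beta\big].$$

Using $\log t\le t-1$ and then (5),

$$C\log\mathbb E_{Q_\theta}e^{(\theta-\theta')\cdot\sigma_\theta/C}-D_W(\theta',\theta)=n\big[C\log\mathbb Ee^{\beta(1-r)/C}+\log\mathbb Er^\beta\big]\le0.\tag{6}$$

Let $h>0$ be the density, relative to $\bar Q$, of the sample drawn at generation $g$. Then $f=Ah$ is the density of $\nu_{g+1}$ relative to $\nu^*$. Put $F=\log f$ and $Q^h_\theta=hQ_\theta/f(\theta)$, so that $\nabla F=\mathbb E_{Q_\theta^h}\sigma_\theta$. By (F1) and (6),

$$\nabla F(\theta)\cdot(\theta-\theta')-D_W(\theta',\theta)\le C\,\mathrm{KL}(Q^h_\theta\|Q_\theta).$$

Apply Lemma IV.1 with this bound on convex bodies increasing to $\Theta$. Since $h$ takes finitely many positive values, bounded convergence gives

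$$\operatorname{Ent}_{\nu^*}f\le C\,\mathbb E_{\nu^*}\big[f\,\mathrm{KL}(Q_\theta^h\|Q_\theta)\big]=C\big(\operatorname{Ent}_{\bar Q}h-\operatorname{Ent}_{\nu^*}f\big).$$

Hence

$$\mathrm{KL}(\nu_{g+1}\|\nu^*)\le\frac C{1+C}\operatorname{Ent}_{\bar Q}h\le\Big(1-\frac\alpha B\Big)\operatorname{Ent}_{\bar Q}h .$$

Data processing gives $\operatorname{Ent}_{\bar Q}h\le\mathrm{KL}(\nu_g\|\nu^*)$. Since $q_\theta\le B^2q_{\theta'}$, we also have $\operatorname{Ent}_{\bar Q}h\le2n\log B$ for any $\nu_g$. ∎

### D. Convergence From Arbitrary Initializations

Part (a) is weak when the initial $\chi^2$ divergence is large, and part (b) needs bounded ratios. For the error itself, both restrictions can be removed. We first bound the influence of one sample on its own predicted probability.

**Lemma IV.3.** *Let $\xi>0$ be constant or have a log-concave density. Let $\mathbb E_+$ denote expectation after reweighting by $\xi^\beta$, and put $\delta=\mathbb E_+\log\xi-\mathbb E\log\xi$. For an absolute constant $C_0$,*

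$$0\le\delta\le\min\{1,\;C_0\operatorname{Var}_+\log\xi\}.$$

*Proof.* The constant case is trivial. Otherwise $\psi(t)=\log\mathbb E\xi^t$ is convex, and $\delta=\psi'(\beta)-\psi'(0)\ge0$. By (F4),

$$\delta\le\psi'(1)-\psi'(0)\le(\log\Gamma)'(2)-(\log\Gamma)'(1)=1.$$

Rescale so that $\mathbb E_+\log\xi=0$, and put $s^2=\mathbb E_+\log^2\xi$. Write the reweighted density as $x^\beta p(x)$, with $p$ log-concave. Jensen's inequality gives $\int p=\mathbb E_+\xi^{-\beta}\ge1$. Therefore

$$\delta\le\int_0^\infty(x^\beta-1)(\log x)\,p(x)\,dx .$$

On $x\ge1/4$ we have $(1-x^{-\beta})\log x\le4\log^2x$, so this range contributes at most $4s^2$.

Suppose $p$ is nondecreasing on $(0,1/2)$. Then the range $x<1/4$ contributes at most $p(1/4)$. Integrating over $(1/4,1/2)$ gives $s^2\ge p(1/4)(\log2)^2/16$, and the claim follows.

Otherwise $p$ is nonincreasing on $(1/2,\infty)$, by unimodality. The reweighted mass of $(3/4,5/4)$ is then at most five times that of $(1/2,3/4)$, and so at most $5/6$. Thus $s^2\ge\log^2(5/4)/6$, and the claim follows from $\delta\le1$. ∎

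**Theorem IV.4 (Global Geometric Convergence).** *Assume (U). For every teacher, every initialization and every $g\ge1$,*

$$\mathbb ER(\theta_g)\le R^*+\frac{1+\log(n+1+d/\beta)}{\alpha}\Big(1-\frac\alpha2\Big)^{g-1}+(C_0+1)\,e^{2/\alpha}\,\frac d{\alpha n}.$$

*Proof.* Let $u$ minimize $R$ on the closure of $\Theta$. Put

$$r_\theta=S_u/S_\theta,\qquad \Phi(\theta)=\mathbb E_{q_u}\log r_\theta,\qquad \varepsilon=\frac d{\beta(n+1)} .$$

This potential is the one used in the deterministic theory of alternating minimization [6]. From (1),

$$\beta\Phi(\theta)=\mathrm{KL}(q_u\|q_\theta)+\alpha\big(R(\theta)-R^*\big).\tag{7}$$

*Step 1: two posterior inequalities.* Let $\mu$ be the posterior in (1) for any $N$ outcomes $y_1,\dots,y_N$. The map $\theta\mapsto(1-s)\theta+su$ sends $\Theta$ into itself, so

$$\mathbb E_\mu\prod_j\big(1-s+s\,r_\theta(y_j)\big)^\beta\le(1-s)^{-d}.$$

Subtract $1$, divide by $s$, and let $s\downarrow0$. The quotient inside the expectation is at least $-N$, so Fatou's lemma gives

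$$\sum_j\mathbb E_\mu r_\theta(y_j)\le N+d/\beta.\tag{8}$$

Next put $u_j=\nabla\log S_\theta(y_j)$. The Hessian of $-\log\mu$ is $J=\beta\sum_ju_ju_j^\top$. Apply (F3) to $\log S_\theta(y_j)$ with $a=u_j^\top J^{+}u_j$, where $J^+$ is the pseudoinverse. Summing over $j$ gives

$$\sum_j\operatorname{Var}_\mu\log S_\theta(y_j)\le\mathbb E_\mu[\operatorname{rank}J]/\beta\le d/\beta.\tag{9}$$

*Step 2: one extra sample.* Condition on $\theta_g$, and let $q=q_{\theta_g}$ and $y\sim q^{\otimes n}$. Let $\mu_{y,z}$ be the posterior with one more outcome $z$. Define

$$f(z)=\mathbb E_y\mathbb E_{\mu_{y,z}}\log r_\theta(z),\qquad \delta(z)=\mathbb E_y\big[\mathbb E_{\mu_{y,z}}\log S_\theta(z)-\mathbb E_{\mu_y}\log S_\theta(z)\big].$$

Then $\mathbb E[\Phi(\theta_{g+1})\mid\theta_g]=\mathbb E_{q_u}[f+\delta]$.

When $z\sim q$, the $n+1$ outcomes are exchangeable. So (8) and Jensen's inequality give $\mathbb E_qe^f\le1+\varepsilon$. Under $\mu_y$, the variable $S_\theta(z)$ is an affine image of a log-concave vector, so Lemma IV.3 applies. Together with (9), it gives $0\le\delta\le1$ and $\mathbb E_q\delta\le C_0\varepsilon$.

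*Step 3: change of measure.* Apply (F1) to $f$ and to $2\delta/\alpha$, using $e^{2\delta/\alpha}\le1+e^{2/\alpha}\delta$. This gives

$$\mathbb E_{q_u}[f+\delta]\le\Big(1+\frac\alpha2\Big)\mathrm{KL}(q_u\|q)+\Big(1+\frac\alpha2C_0e^{2/\alpha}\Big)\varepsilon .$$

By (7), the first term is at most $(1-\alpha/2)\Phi(\theta_g)$. Moreover, (8) gives $f\le\log(n+1+d/\beta)$ pointwise. Hence $\mathbb E\Phi(\theta_1)\le1+\log(n+1+d/\beta)$ for every initialization. Iterating,

$$\mathbb E\Phi(\theta_g)\le(1-\alpha/2)^{g-1}\,\mathbb E\Phi(\theta_1)+\big(2/\alpha+C_0e^{2/\alpha}\big)\varepsilon .$$

Finally, $R-R^*\le\beta\Phi/\alpha$ by (7), and $2/\alpha\le e^{2/\alpha}$. ∎

For fixed $\alpha$, the excess error is therefore $O(d/n)$ after $O(\log n)$ generations. The factor $e^{2/\alpha}$ disappears at equilibrium (Theorem VI.1).

### E. Rate and Temperature

Suppose the previous student is decoded at temperature $\tau$. Then $q_\theta\propto T^\alpha S_\theta^{\,b}$ with $b=(1-\alpha)/\tau$. Train with the matching exponent $b$. The joint law (3), with $b$ in place of $\beta$, again gives reversibility.

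**Proposition IV.5 (Critical Temperature).** *The supremum of $\lambda$ over teachers, sample sizes and classes satisfying (C) is*

$$\min\{1,\,(1-\alpha)/\tau\}.$$

*On a two-token class, the gap is at most $2/(n+2)$ when $\tau=1-\alpha$, and exponentially small in $n$ when $\tau<1-\alpha$.*

*Proof.* If $b<1$, the recursion is (1) with anchor weight $1-b$ and teacher proportional to $T^{\alpha/(1-b)}$. Theorem IV.2(a) gives $\lambda\le b$. Appendix A proves the lower bounds. ∎

Taking $\tau=1$ shows that Theorem IV.2(a) is sharp.

## V. Fixed-Point Analysis

### A. Fixed-Point Characterization

In this section the class and prior are arbitrary. Deep, sparse and quantized networks are all allowed.

**Theorem V.1 (Unique Equilibrium).** *The law $\nu^*$ in (2) is the only stationary law of the recursion. From every initialization, $\nu_g\to\nu^*$ geometrically in total variation.*

*Proof.* The successive samples form a Markov chain on the finite set $(\operatorname{supp}T)^n$. Its transition probabilities $\mathbb E_{\mu_y}Q_\theta(y')$ are positive, and $\bar Q$ is stationary. The sample law therefore converges geometrically to $\bar Q$. Applying the kernel $\mu_y$ proves both claims. ∎

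Without convexity, the rate cannot be uniform in $n$ (Appendix A). The next guarantee needs no rate.

### B. Stability Under Incomplete Training

Call training *admissible* if $\theta_{g+1}\sim K_y(\theta_g,\cdot)$ for a Markov kernel $K_y$ that leaves $\mu_y$ invariant. One example is any fixed number of Metropolis-adjusted Langevin steps on the cross-entropy, started at the previous student.

**Theorem V.2 (No Drift for Any Architecture).** *Under admissible training, $\nu^*$ remains stationary and*

$$\mathcal F(\nu_g)=\mathbb E_{\nu_g}R+\frac{\mathrm{KL}(\nu_g\|\pi)}{\alpha n}$$

*is nonincreasing. In particular, let $\Theta$ be finite with uniform prior, fix $\theta_0$, and put $\varepsilon=\log|\Theta|/n$. Then for all $g$ and all $t\ge0$,*

$$\mathbb ER(\theta_g)\le R(\theta_0)+\frac\varepsilon\alpha,\qquad \Pr\Big[R(\theta_g)\ge R(\theta_0)+\frac\varepsilon\alpha+\frac t{\alpha n}\Big]\le e^{-t}.$$

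*Proof.* Both sampling and admissible training preserve the joint law (3). So $\nu^*$ is stationary, and $\mathrm{KL}(\nu_g\|\nu^*)$ is nonincreasing by data processing. By (2),

$$\mathrm{KL}(\nu\|\nu^*)=\alpha n\,\mathcal F(\nu)+\log\mathbb E_\pi e^{-\alpha nR}.\tag{10}$$

This proves monotonicity, and hence the expectation bound. Stationarity also gives

$$\Pr[\theta_g=\theta]\le\nu^*(\theta)/\nu^*(\theta_0)=e^{-\alpha n(R(\theta)-R(\theta_0))}.$$

A union bound gives the tail estimate. ∎

**Proposition V.3 (Cost of Incomplete Training).** *Assume (C). Suppose each $K_y$ is self-adjoint and positive semidefinite on $L^2(\mu_y)$, with norm at most $\kappa\le1$ on mean-zero functions. Then the recursion has spectral gap at least $\alpha(1-\kappa)$.*

*Proof.* For mean-zero $f$, the quadratic form of one generation is $\mathbb E_{\bar Q}\langle f,K_yf\rangle_{\mu_y}\ge0$. It is at most

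$$\operatorname{Var}(A^*f)+\kappa\big(\operatorname{Var}f-\operatorname{Var}(A^*f)\big)\le(\beta+\kappa\alpha)\operatorname{Var}f,$$

by (4) and Theorem IV.2(a). This is the usual comparison for hybrid Gibbs chains [7]. ∎

## VI. Bias-Variance Perspective

### A. Error Decomposition

**Theorem VI.1 (Exact Decomposition).** *For every class and prior,*

$$\mathbb E_{\nu^*}R+\frac{\mathrm{KL}(\nu^*\|\pi)}{\alpha n}=\min_\nu\Big\{\mathbb E_\nu R+\frac{\mathrm{KL}(\nu\|\pi)}{\alpha n}\Big\}.$$

*For a finite class with uniform prior, $\mathbb E_{\nu^*}R\le R^*+\log|\Theta|/(\alpha n)$. Under (U), $\mathbb E_{\nu^*}R\le R^*+d/(\alpha n)$.*

*Proof.* The identity follows from (10). Taking $\nu$ to be a point mass gives the finite bound.

Under (U), we use a standard dilation argument; compare [8]. The function $X=\alpha n(R-R^*)$ is convex and vanishes at a point $u$ of the closure. So $X(u+s(\theta-u))\le sX(\theta)$ for $0<s<1$. A change of variables gives $\int e^{-sX}\le s^{-d}\int e^{-X}$, that is,

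$$\log\mathbb E_{\nu^*}e^{(1-s)X}\le d\log(1/s).\tag{11}$$

Apply Jensen's inequality and let $s\uparrow1$ to get $\mathbb E_{\nu^*}X\le d$. ∎

The bias $R^*$ has coefficient one. Only the statistical term is divided by $\alpha$, and Appendix A shows that this division is necessary for the recursion.

**Corollary VI.2.** *Assume (U) and $S_{\theta'}\le BS_\theta$ for all $\theta,\theta'$. For every initialization and every $g\ge1$,*

$$\mathbb ER(\theta_g)\le R^*+\frac{4\log B}\alpha\Big(1-\frac\alpha B\Big)^g+\frac{2d\log2}{\alpha n}.$$

*Proof.* By (F1) and (11) with $s=1/2$, we have $\mathbb E_{\nu_g}X\le2\,\mathrm{KL}(\nu_g\|\nu^*)+2d\log2$. Apply Theorem IV.2(b). ∎

### B. Gain From Recursive Refinement

As in [1], a meta-teacher has access to the student class only through earlier students. A single-stage target therefore depends on the teacher alone.

Accordingly, a *single-stage scheme* chooses a possibly random distribution $\hat q$ and a number $\gamma\in[0,\infty]$ without reference to the class. It outputs a student with law proportional to

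$$\exp\Big(\gamma\sum_i\hat q(i)\log S_\theta(i)\Big)\pi(d\theta).$$

Here $\gamma=\infty$ means exact minimization of cross-entropy over the closure. This covers soft and sampled labels, all sample sizes, and any tempering or truncation of the teacher.

**Theorem VI.3 (Recursion Beats Every Single Stage).** *Let $K\ge2$. Let $T$ be uniform on $\{1,\dots,K\}$ and give probability zero to one further outcome $\bot$. There are $K$ one-parameter classes satisfying (U) with the following properties.*

1. *Every single-stage scheme has, on at least one of the classes,*
$$\mathbb ER\ge\frac{\beta}{2\alpha K},\qquad\mathbb ES_\theta(\bot)\ge\frac1{2K}.$$
2. *For $n\ge K/\alpha$, the recursion has, on every one of the classes,*
$$\lim_g\mathbb ER(\theta_g)\le\frac3K,\qquad\lim_g\mathbb ES_{\theta_g}(\bot)\le\frac{3\alpha}{\beta K}.$$

*Proof.* In class $k$, let $\theta\in(0,1)$ and $S_\theta(k)=S_\theta(\bot)=\theta/2$. Give each other outcome probability $(1-\theta)/(K-1)$. This student cannot produce $k$ without also producing the invalid outcome.

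Hölder's inequality gives $Z(\theta)\le(1-\theta/2)^\beta$, so

$$R(\theta)\ge\frac\beta\alpha S_\theta(\bot).\tag{12}$$

Letting $\theta\downarrow0$ gives $R^*\le-\log(1-1/K)\le2/K$. Since $R$ is bounded, Theorems V.1 and VI.1 and (12) prove the second claim.

For a single-stage scheme, put $p_k=\hat q(k)+\hat q(\bot)$. On class $k$, the output has a Beta law with mean $(\gamma p_k+1)/(\gamma+2)$, or equals $p_k$ if $\gamma=\infty$. This mean is a convex combination of $p_k$ and $1/2$, with weights independent of $k$. The average of $p_k$ over $k$ is at least $1/K$. So $\mathbb E\theta\ge1/K$ for some $k$, and (12) proves the first claim. ∎

Both the error and the probability of an invalid output improve by a factor of at least $\beta/(6\alpha)$. The earlier students reveal which part of the teacher the class cannot imitate safely, and the meta-teacher lowers its weight.

## VII. Comparison to Prior Frameworks

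### A. Framework Positioning

**Table I. Guarantees for recursive training**

| Framework | Student class | Finite samples | Guarantee |
|---|---|---|---|
| Flouro–Chadwick [1] | Realizes every target | No | Rate $1-\alpha$ |
| Hardt [9], language-model loop | Unconstrained | No | Geometric convergence |
| Bertrand et al. [10] | Smooth, nearly well specified | Yes | Local stability |
| Barzilai–Shamir [11] | Regular, well specified | Yes | Consistency with accumulating data |
| **This work** | **Arbitrary** | **Yes** | **Exact equilibrium, no drift** |
| **This work** | **Convex, any misspecification** | **Yes** | **Sharp factor $1-\alpha$** |

### B. Key Distinctions

*From retraining theory.* The results in [10], [11] treat likelihood maximization under local regularity. Marchi et al. [12] include decoding temperature in a continuous-time model on the full simplex, and require enough real data. We change the operator and the training rule, and obtain guarantees for every positive anchor weight and every class.

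*From iterated learning.* Griffiths and Kalish [13] observed that unanchored posterior sampling is a Gibbs sampler that returns to its prior. Replicating auxiliary samples to raise an expected utility to a power is also known from simulation-based design [14]. The joint law (3) builds on both ideas. Its fractional exponent produces the Rényi divergence and the curvature behind a gap independent of $n$.

*From proximal sampling.* The closest rate theorems are for Gaussian channels [15] and for exponential families [16]. Gu, Shi and Tian [16] prove $\chi^2$ contraction using the Brascamp–Lieb and Cramér–Rao inequalities, and Theorem IV.2(a) is in the same spirit. Their convexity criterion is in the natural parameters. Our classes are convex in probabilities and generally curved in the natural parameters, so that criterion does not apply.

*From logit interpolation and fractional posteriors.* Interpolated teacher and student logits are used in practice [17]. Minimizing Rényi divergences by repeated KL projections is known at the population level [18]. Single-stage fractional posteriors satisfy Rényi bounds whose approximation term is a forward KL divergence [19]. Theorem VI.1 has the best Rényi error as its approximation term, and Theorem VI.3 shows that no single-stage scheme can match it.

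## VIII. Practical Convergence Criteria

*Stopping.* Under Theorem IV.2(b), Pinsker's inequality puts $\nu_g$ within $\eta$ of equilibrium in total variation once $g\ge\max\{1,(B/\alpha)\log(n\log B/\eta^2)\}$. This number does not involve $d$ or $|\mathcal V|$.

*With sparsity.* Consider subnetworks that keep $k$ of $p$ weights, at $\ell$ bits each. Theorems V.2 and VI.1 apply with $\log|\Theta|\le k\log(ep/k)+k\ell\log2$.

*With several teachers.* The meta-teacher $q\propto S^\beta\prod_kT_k^{\alpha_k}$, with $\sum_k\alpha_k=\alpha$, is (1) for the teacher $T\propto\prod_kT_k^{\alpha_k/\alpha}$. If the teachers' supports intersect, all results apply to this pooled teacher. In particular, the equilibrium is unique.

## IX. Conclusion

Logit interpolation with a matched training temperature gives a recursion whose equilibrium is known exactly for every student class. Its statistical error is amplified by $1/\alpha$, and its approximation error is not amplified. On convex classes it keeps the contraction factor of the ideal realizable recursion. It can also reach students that no single-stage target produces.

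### A. Future Directions

- Replace the factor $e^{2/\alpha}$ in Theorem IV.4 by a polynomial.
- Find nonconvex architectures whose spectral gap is independent of $n$.
- Determine how much mismatch between the two exponents Theorem V.2 can tolerate.

## References

[1] A. R. Flouro and S. P. Chadwick, "Recursive meta-distillation: An axiomatic framework for iterative knowledge refinement," arXiv:2601.13100, 2026.

[2] J. S. Liu, W. H. Wong and A. Kong, "Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes," *Biometrika*, 1994.

[3] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, 1976.

[4] C. Borell, "Complements of Lyapunov's inequality," *Math. Ann.*, 1973.

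[5] S. G. Bobkov and M. Ledoux, "From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities," *Geom. Funct. Anal.*, 2000.

[6] I. Csiszár and G. Tusnády, "Information geometry and alternating minimization procedures," *Statistics & Decisions*, Suppl. 1, 1984.

[7] Q. Qin, N. Ju and G. Wang, "Spectral gap bounds for reversible hybrid Gibbs chains," *Ann. Statist.*, 2025.

[8] A. T. Kalai and S. Vempala, "Simulated annealing for convex optimization," *Math. Oper. Res.*, 2006.

[9] M. Hardt, "Retraining seeks stable signals," arXiv:2607.15623, 2026.

[10] Q. Bertrand, A. J. Bose, A. Duplessis, M. Jiralerspong and G. Gidel, "On the stability of iterative retraining of generative models on their own data," *ICLR*, 2024.

[11] D. Barzilai and O. Shamir, "When models don't collapse: On the consistency of iterative MLE," *NeurIPS*, 2025.

[12] M. Marchi, J. P. Silvestre, B. Gharesifard and P. Tabuada, "Preventing model collapse: A Fisher-Rao perspective on the dynamics of training with synthetic data," arXiv:2609.18878, 2026.

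[13] T. L. Griffiths and M. L. Kalish, "Language evolution by iterated learning with Bayesian agents," *Cognitive Science*, 2007.

[14] P. Müller, B. Sansó and M. De Iorio, "Optimal Bayesian design by inhomogeneous Markov chain simulation," *J. Amer. Statist. Assoc.*, 2004.

[15] Y. Chen, S. Chewi, A. Salim and A. Wibisono, "Improved analysis for a proximal algorithm for sampling," arXiv:2202.06386, 2022.

[16] A. Gu, B. Shi and K. Tian, "Functional stochastic localization," arXiv:2602.03999, 2026.

[17] M. Shing, K. Misaki, H. Bao, S. Yokoi and T. Akiba, "TAID: Temporally adaptive interpolated distillation for efficient knowledge transfer in language models," *ICLR*, 2025.

[18] T. Minka, "Divergence measures and message passing," Microsoft Research technical report, 2005.

[19] T. Zhang, "From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation," *Ann. Statist.*, 2006.

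## Appendix A: Sharpness on a 2-Token Vocabulary

Take $T=(1/2,1/2)$, $S_\theta=(\theta,1-\theta)$ and a uniform prior on $(0,1)$. With exponent $b$, the equilibrium density is proportional to $(\theta^b+(1-\theta)^b)^n$. Let $N$ count the first token in the sample, and let $p=q_\theta(1)$.

*Case 1: $b<1$.* The function $-\log(\theta^b+(1-\theta)^b)$ has its unique minimum at $1/2$, with second derivative $4b(1-b)$. At that point $dp/d\theta=b$. Laplace's method gives $n\operatorname{Var}p\to b/(4(1-b))$ and $\mathbb E[p(1-p)]\to1/4$. Taking $h=N$ in (4),

$$\lambda\ge\frac{n\operatorname{Var}p}{n\operatorname{Var}p+\mathbb E[p(1-p)]}\longrightarrow b .$$

For $b=1-\alpha$, Laplace's method also gives $\mathbb E_{\nu^*}R\sim1/(2\alpha n)$.

*Case 2: $b=1$.* Here $\mathbb E[\theta_{g+1}\mid\theta_g]=(n\theta_g+1)/(n+2)$. So $\theta-1/2$ is an eigenfunction with eigenvalue $n/(n+2)$.

*Case 3: $b>1$.* Let $f=\operatorname{sign}(\theta-1/2)$. Let $h=1$ if $N>n/2$, and $h=-1$ otherwise. Since $\operatorname{Var}f=1$,

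$$1-\lambda\le\mathbb E\operatorname{Var}(f\mid y)\le4\Pr[f\ne h].$$

When $f\ne h$, we have $\theta^N(1-\theta)^{n-N}\le2^{-n}$. Summing over the $2^n$ samples, this event has unnormalized mass at most $2^{-(b-1)n}$. The total mass is at least $\int_0^1\theta^{bn}d\theta$. Therefore

$$1-\lambda\le4(bn+1)\,2^{-(b-1)n}.$$

*Case 4: a nonconvex class.* Restrict $\theta$ to $\{1/4,3/4\}$, with uniform prior and any $b>0$. With the same $f$ and $h$, Hoeffding's inequality makes $\Pr[f\ne h]$ exponentially small in $n$. So is the gap, and convexity cannot be dropped from Theorem IV.2.
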